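# Geometric Bounds for the EqualNeighbor Algorithm When Agents Change Places

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the EqualNeighbor averaging algorithm for $n$ agents in a network of fixed shape: a connected bidirectional graph with self-loops and bounded degrees, whose nodes may be reassigned to the agents arbitrarily at each step. We bound the worst-case relaxation time $1/(1-\varrho)$, where $\varrho$ is the convergence rate. The upper bound depends on isoperimetric parameters of the graph, and the lower bound on its linear layouts. Both involve the number $w$ of nodes that have a neighbor of larger degree.

For non-regular graphs of bounded degree and bounded bandwidth, this time is $\exp\Theta(\sqrt{nw})$. In particular, deleting one edge from a ring raises it from $O(n^2)$ to $\exp\Theta(\sqrt n)$. It is $\exp\Theta(n^{1/(2D)})$ for the grid of fixed dimension $D$, and $\exp\Theta(n/\log n)$ for the complete binary tree. In contrast, it remains polynomial when one edge is deleted from a torus of fixed dimension $D\ge 2$.

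## 1 Introduction

A simple way for networked agents to agree on a value is to let each of them repeatedly adopt the mean of the values it hears. This rule, called *EqualNeighbor*, needs no knowledge of the network, which makes it attractive for mobile agents. Its speed under mobility, however, is mostly known in two extreme cases. On connected bidirectional graphs, it converges in polynomial time if every agent keeps the same degree, and it may need exponential time if agents exchange very different degrees [11].

### 1.1 Network model and the question

We consider networks in which the *support*, that is, the unlabelled communication graph, is fixed, while the placement of the agents varies with time. Charron-Bost [4, Section 7] uses this model to bound the convergence rates of the Metropolis and FixedWeight algorithms on rings, grids, binary trees and other graphs. Her bounds for EqualNeighbor come with a restriction: unless the support is regular, the agents must stay in place. Indeed, moving them changes the Perron vector of the update matrix.

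What happens without this restriction? The chain is the simplest test. All its nodes but two have the same degree, so the Perron vectors of two placements differ in at most four entries, each by $1/(3n-2)$. One might expect it to behave like the ring, whose convergence rate is at most $1-1/(4n^2)$ however the agents move [4]. We show that it does not.

### 1.2 Contribution

Let $T(G)$ be the supremum of $1/(1-\varrho)$ over the executions with support $G$. Call a node *irregular* if it has a neighbor of larger degree, and let $w$ be the number of irregular nodes.

Our first result is an isoperimetric upper bound (Theorem 5). It holds for sequences of connected bidirectional graphs with self-loops, whether or not they have a common support. With bounded degrees and at most $w\ge1$ irregular nodes at each step, it gives $1/(1-\varrho)\le\exp O(\sqrt{nw})$. This improves the classical bound $\exp O(n)$ whenever $w=o(n)$.

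Our second result is a lower bound for every non-regular support (Theorem 10). With bounded degrees, it implies
$$\log T(G)\ \ge\ c\,\max\Big(\frac{\sqrt{nw}}{\mathrm{bw}(G)},\ \frac{w}{\mathrm{cw}(G)}\Big)-O(\log n),$$
where $\mathrm{bw}$ and $\mathrm{cw}$ denote bandwidth and cutwidth, and $c>0$ depends only on the degree bound.

The two theorems determine $\log T(G)$ up to a constant factor for all non-regular supports of bounded degree and bandwidth, and for grids of fixed dimension. With a counting argument, the second also settles the complete binary tree. We do not claim that the bounds match for every support. The constants are large, and the lower bound uses the freedom to move an agent to any node in one step.

**Related work.** Olshevsky and Tsitsiklis [11] prove an exponential lower bound for agents moving on a two-star, a result they attribute to Cao, Spielman and Morse. Avin, Koucký and Lotker [2] use a similar construction for cover times. Both rely on nodes of degree linear in $n$. Polynomial bounds are known for a constant Perron vector [4, 11, 14, 16], and Moumeni [9] treats non-decreasing invariant measures. The bound for varying Perron vectors in [4, Theorem 15] exceeds 1 on long chains with moving endpoints. The bound of Nedić and Liu [10] requires control of an absolute probability sequence.

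The closest work is that of Saloff-Coste and Zúñiga [12]. They perturb a few rows of a symmetric Markov kernel and transport it by the powers of one permutation. For a ring with one perturbed edge and certain rotations, they prove a quadratic merging time. In [13] they show that nearly uniform invariant measures do not ensure stability, using kernels whose weights alternate along a whole chain. Angel et al. [1] prove that time-dependent permutations cannot slow down a random walk on an infinite regular tree. We know of no earlier superpolynomial lower bound for EqualNeighbor on a relabelled chain, grid or binary tree.

Our upper bound follows the pattern of De Giorgi's level-set iteration [5]. A product of two isoperimetric constants like ours appears in Jammes's inequality for Steklov eigenvalues [6]. Our lower bound tracks partial sums of sorted vectors, as Lovász and Simonovits [7] do for upper bounds.

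## 2 Preliminaries

### 2.1 Notation

All graphs have node set $[n]=\{1,\dots,n\}$ with $n\ge3$. They are connected and bidirectional, with a self-loop at each node. The neighborhood $\mathcal N_i$ contains $i$, the degree is $d_i=|\mathcal N_i|$, and $d\ge3$ is an integer upper bound on the degrees. An *edge* is an unordered pair of distinct adjacent nodes.

The *EqualNeighbor matrix* $A$ has entries $A_{ij}=1/d_i$ for $j\in\mathcal N_i$, and 0 elsewhere. The *Metropolis matrix* $M$ is the symmetric stochastic matrix with $M_{ij}=1/\max(d_i,d_j)$ on edges and $M_{ij}=0$ for $j\notin\mathcal N_i$. Let $B$ be the set of irregular nodes, so that $w=|B|$. The $i$-th rows of $A$ and $M$ coincide when $i\notin B$.

A dynamic graph $(\mathbb G(t))_{t\ge1}$ and a vector $x(0)\in\mathbb R^n$ determine an execution $x(t)=A(t)x(t-1)$. Its *convergence rate* is
$$\varrho=\limsup_{t\to\infty}\mathrm N(x(t))^{1/t},\qquad\text{where }\ \mathrm N(x)=\max_ix_i-\min_ix_i .$$
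The dynamic graph has *support* $G$ if each $\mathbb G(t)$ is isomorphic to $G$. We write $\varrho^*(G)$ for the supremum of $\varrho$ over such executions, and call
$$T(G)=\frac1{1-\varrho^*(G)}$$
the *worst-case relaxation time* of $G$.

### 2.2 A change of weights

For $\tau>0$ and $0<\theta\le1/2$, define
$$F_{\tau,\theta}(\xi)=\frac1{1+(\xi/\tau)^\theta}\qquad(\xi\ge0).$$
This is a smoothed indicator of $[0,\tau]$. It satisfies Jensen's inequality even with the wrong weights, at a cost proportional to $\theta$.

**Lemma 1.** *Let $a$ and $b$ be probability vectors with $a$ positive, and let $\chi=\sum_j(b_j-a_j)^2/a_j$. For $F=F_{\tau,\theta}$ and every nonnegative vector $x$,*
$$F\Big(\sum_ja_jx_j\Big)\le(1+\theta\chi)\sum_jb_jF(x_j).$$

*Proof.* We may take $\tau=1$. Let $\bar x=\sum_ja_jx_j$ and $R=\sum_jb_j^2/a_j=1+\chi$. Concavity and the Cauchy–Schwarz inequality give
$$\sum_jb_jx_j^\theta\le\Big(\sum_jb_j\sqrt{x_j}\Big)^{2\theta}\le(R\bar x)^\theta .$$
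Since $y\mapsto1/(1+y)$ is convex and decreasing,
$$\sum_jb_jF(x_j)\ge\frac1{1+(R\bar x)^\theta}\ge R^{-\theta}F(\bar x).$$
Finally, $R^\theta\le1+\theta\chi$. ∎

### 2.3 Mixtures of placements

Let $\mathcal C(G)$ be the convex hull of the matrices $\Pi A\Pi'$, where $\Pi$ and $\Pi'$ are permutation matrices. The next lemma combines an inequality of Seneta [15] with the standard fact that convex combinations do not increase a joint spectral radius.

**Lemma 2.** *For every $P\in\mathcal C(G)$ and every non-constant vector $v$,*
$$1-\varrho^*(G)\le n\,\frac{\mathrm N(v-Pv)}{\mathrm N(v)} .$$

*Proof.* If $\emptyset\ne S\subsetneq[n]$, the rows of $\Pi A\Pi'$ indexed by $S$ have positive entries in more than $|S|$ columns. Hence $P$ is irreducible. Let $\pi$ be its Perron vector, with $\pi^{\mathrm T}P=\pi^{\mathrm T}$ and $\pi^{\mathrm T}\mathbf 1=1$. Set $Z=(I-P+\mathbf 1\pi^{\mathrm T})^{-1}$. Then $Z\mathbf 1=\mathbf 1$ and
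$$(I-P)Z=Z(I-P)=I-\mathbf 1\pi^{\mathrm T}.$$
Thus $Z_{ij}<(PZ)_{ij}$ for $i\ne j$, so each column of $Z$ attains its maximum on the diagonal. The numbers $g_{ij}=Z_{jj}-Z_{ij}$ are therefore nonnegative. For every $i$,
$$\sum_jg_{ij}=\operatorname{tr}Z-1=\sum_{\lambda\ne1}\frac1{1-\lambda},$$
where $\lambda$ runs over the eigenvalues of $P$, with multiplicity. Since
$$v_i-v_{i'}=\sum_j(g_{i'j}-g_{ij})(v-Pv)_j\le(\operatorname{tr}Z-1)\,\mathrm N(v-Pv),$$
some eigenvalue $\lambda\neq1$ satisfies $|1-\lambda|\le n\,\mathrm N(v-Pv)/\mathrm N(v)$.

It remains to show that $\varrho^*(G)\ge|\lambda|$. Let $\zeta$ be a complex left eigenvector for $\lambda$, so that $\zeta\mathbf 1=0$. For every real vector $y$, convexity provides $\Pi,\Pi'$ with
$$|\zeta\,\Pi A\Pi'y|\ge|\zeta Py|=|\lambda|\,|\zeta y|.$$
Start from $y(0)$ with $\zeta y(0)\ne0$ and iterate this choice. As $|\zeta y|\le\|\zeta\|_1\mathrm N(y)$, we get $\mathrm N(y(t))\ge c|\lambda|^t$ for some $c>0$. Each step rearranges the values on $G$, applies $A$, and rearranges them again. Up to the order of the entries, $(y(t))$ is thus an execution with support $G$. ∎

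## 3 An upper bound on the convergence rate

### 3.1 Two isoperimetric parameters

Let $\partial S$ be the set of nodes of $S$ that have a neighbor outside $S$. Put $n_s=\frac34\,n\,2^{-s}$, and let $J$ be the largest integer with $n_J\ge1$. For $0\le s\le J$, define
$$\ell_s=\max_{0<|S|\le n_s}\frac{|S|}{|\partial S|},\qquad
\omega=\max_{0<|S|\le n_0}\frac{\max\big(|S\cap B|,\ w|S|/n\big)}{|\partial S|}.$$
We have $1\le\ell_s\le n_s$ and $\omega\le w$. Moreover, $\omega\ge1$ if $B\ne\emptyset$.

A sequence $h_0\ge\dots\ge h_J\ge1$ is *admissible* for $G$ if
$$h_s^2\ \ge\ \ell_s\,\min\big(\omega,\ w\ell_s/n_s\big)\qquad(0\le s\le J).\tag{1}$$

For $u\in[0,1]^n$, let $S_z=\{i:u_i>z\}$ and
$$\|\nabla u\|=\sum_i\Big(u_i-\min_{j\in\mathcal N_i}u_j\Big)=\int_0^1|\partial S_z|\,dz .\tag{2}$$
The equality holds because $i\in\partial S_z$ exactly when $\min_{j\in\mathcal N_i}u_j\le z<u_i$.

### 3.2 Counting the agents with small values

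In place of a variance, we use the quantity
$$\mathcal V_{\tau,\theta}(x)=\sum_iF_{\tau,\theta}(x_i),$$
which does not depend on the placement of the agents.

**Lemma 3.** *Let $x\ge0$, $u_i=F_{\tau,\theta}(x_i)$ and $\mathcal V=\mathcal V_{\tau,\theta}$. For every $\varepsilon\in[0,1]$,*
$$\mathcal V(Ax)\le\mathcal V(x)-\varepsilon\|\nabla u\|+\theta d\Big(\varepsilon^2\,\mathcal V(x)+\sum_{i\in B}(Mu)_i\Big).$$

*Proof.* Fix $i$ and apply Lemma 1 on the index set $\mathcal N_i$, with $a$ the $i$-th row of $A$. For $b$, take $1-\varepsilon$ times the $i$-th row of $M$, and add mass $\varepsilon$ at a node of $\mathcal N_i$ where $u$ is smallest. Then $\chi=\varepsilon^2(d_i-1)$ if $i\notin B$, and $\chi\le d$ in all cases. Moreover,
$$\sum_jb_ju_j=(1-\varepsilon)(Mu)_i+\varepsilon\min_{j\in\mathcal N_i}u_j\le(Mu)_i .$$
As $M$ is doubly stochastic, the middle expression sums over $i$ to $\mathcal V(x)-\varepsilon\|\nabla u\|$, and the last one to $\mathcal V(x)$. Use the former for the main term in Lemma 1, and the latter for the term containing $\chi$. ∎

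**Lemma 4.** *Let $(h_s)$ be admissible for $G$. Fix $s$ and $\tau>0$, and set*
$$k=\tfrac45n_s,\qquad\theta=\frac1{400\,d\,h_s},\qquad\tau'=80^{-1/\theta}\tau .$$
*If $x\ge0$ satisfies $\mathcal V_{\tau,\theta}(x)\le k$ and $\mathcal V_{\tau',\theta}(x)>k/4$, then*
$$\mathcal V_{\tau,\theta}(Ax)\le\mathcal V_{\tau,\theta}(x)-\frac k{160\,n_s^2}.$$

*Proof.* Write $\ell=\ell_s$, $h=h_s$ and $y_i=(x_i/\tau)^\theta$. Then $u_i=1/(1+y_i)$ and $F_{\tau',\theta}(x_i)=1/(1+80y_i)$.

If $u_i\le9/10$, then $y_i\ge1/9$, and so $F_{\tau',\theta}(x_i)\le u_i/8$. Such nodes contribute at most $k/8$ to $\mathcal V_{\tau',\theta}(x)$. Hence more than $k/8$ nodes have $u_i>9/10$. On the other hand, at most $5k/4=n_s$ nodes have $u_i>4/5$. Thus $k/8<|S_z|\le n_s$ for all $z\in[4/5,9/10]$, and (2) gives
$$k\le80\,\ell\,\|\nabla u\|,\qquad wk/n\le80\,\omega\,\|\nabla u\| .\tag{3}$$

We now bound $\beta=\sum_{i\in B}(Mu)_i$ in three ways. The first two follow from (3):
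$$\beta\le k\le80\,\ell\,\|\nabla u\|,\qquad\beta\le w\le100\,(w\ell/n_s)\,\|\nabla u\| .$$
For the third, suppose $B\ne\emptyset$. Since $G$ is bidirectional,
$$(Mu)_i-u_i\le\sum_jM_{ij}\Big(u_j-\min_{l\in\mathcal N_j}u_l\Big).$$
Therefore
$$\beta\le\|\nabla u\|+\sum_{i\in B}u_i=\|\nabla u\|+\int_0^1|S_z\cap B|\,dz.$$
The levels $z$ with $|S_z|>n_0$ have measure at most $k/n_0$. At all other levels, $|S_z\cap B|\le\omega|\partial S_z|$. By (3) and $\omega\ge1$,
$$\beta\le(1+\omega)\|\nabla u\|+\frac{4wk}{3n}\le109\,\omega\,\|\nabla u\| .$$
The resulting bound is trivial when $B=\emptyset$.

Choose $\varepsilon=\min(1,h/\ell)$. The three bounds, together with (1) and (3), yield
$$\beta\le109\min(\ell,h^2/\ell)\,\|\nabla u\|\le109\,\varepsilon h\,\|\nabla u\|,\qquad\varepsilon^2k\le80\,\varepsilon h\,\|\nabla u\| .$$
By Lemma 3, $\mathcal V_{\tau,\theta}$ decreases by at least $(1-\frac{189}{400})\,\varepsilon\|\nabla u\|$. Since $\varepsilon\ge1/\ell$, this is at least $k/(160\ell^2)$, and $\ell\le n_s$. ∎

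### 3.3 The isoperimetric bound

**Theorem 5.** *Suppose that all the graphs $\mathbb G(t)$ have degrees at most $d$, and that one sequence $(h_s)$ is admissible for all of them. Let $H=h_0+\dots+h_J$. Then every execution of EqualNeighbor satisfies*
$$\mathrm N\big(x(t+120n^2)\big)\le\Big(1-\tfrac12\exp(-2400\,dH)\Big)\,\mathrm N\big(x(t)\big).$$
*In particular, $\varrho\le1-\exp(-2400\,dH)/(240n^2)$.*

*Proof.* We may assume that $t=0$, $\min_ix_i(0)=0$ and $\max_ix_i(0)=1$. Replacing $x$ by $\mathbf 1-x$ if needed, at least $n/2$ entries of $x(0)$ are at least $1/2$. Set
$$k_s=\tfrac45n_s,\qquad\theta_s=\frac1{400\,d\,h_s},\qquad\tau_0=\tfrac12\,4^{-1/\theta_0},\qquad\tau_{s+1}=80^{-1/\theta_s}\tau_s .$$
An entry at least $1/2$ contributes at most $1/5$ to $\mathcal V_{\tau_0,\theta_0}$. Hence $\mathcal V_{\tau_0,\theta_0}(x(0))\le3n/5=k_0$. Put $t_0=0$.

Suppose that $\mathcal V_{\tau_s,\theta_s}(x(t_s))\le k_s$. This quantity stays positive, so Lemma 4 applies at fewer than $160n_s^2$ consecutive steps. At some time $t_{s+1}\in[t_s,\,t_s+160n_s^2]$ we therefore have
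$$\mathcal V_{\tau_{s+1},\theta_s}(x(t_{s+1}))\le k_s/4 .\tag{4}$$
Increasing $\theta$ at most doubles $F_{\tau,\theta}(\xi)$: the value does not increase if $\xi\ge\tau$, and it lies in $[1/2,1]$ otherwise. For $s<J$, it follows that $\mathcal V_{\tau_{s+1},\theta_{s+1}}(x(t_{s+1}))\le k_{s+1}$, and the induction continues.

For $s=J$, the right-hand side of (4) is less than $2/5$. Every entry of $x(t_{J+1})$ thus exceeds
$$\tau_{J+1}\ge\tfrac12\,320^{-400dH}\ge\tfrac12\exp(-2400\,dH).$$
Moreover, $t_{J+1}\le160\sum_sn_s^2\le120n^2$. The result follows because the minimum entry never decreases and the maximum entry never increases. ∎

**Corollary 6.** *If each $\mathbb G(t)$ has degrees at most $d$ and at most $w\ge1$ irregular nodes, then*
$$\frac1{1-\varrho}\le240\,n^2\exp\big(7200\,d\sqrt{nw}\big).$$

*Proof.* The sequence $h_s=\sqrt{wn_s}$ is admissible, and its sum is at most $3\sqrt{nw}$. ∎

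## 4 A lower bound on the convergence rate

In this section, $G$ is a non-regular graph with degrees at most $d$. We look for a profile of values that is almost preserved, on average, by a random placement. Averaging along edges raises the small values. We offset this by placing slightly larger values at nodes whose columns in $A$ sum to less than 1.

### 4.1 Numberings and partial sums

A *numbering* is a bijection $r$ from the nodes to $[n]$, and $r(i)$ is the *rank* of $i$. The *length* of an edge $e=\{i,j\}$ is $|e|_r=|r(i)-r(j)|$. Let $E_k(r)$ be the set of edges with exactly one endpoint of rank at most $k$. The *width* of $r$ is $\max_k|E_k(r)|$. The cutwidth $\mathrm{cw}(G)$ is the least width of a numbering, and the bandwidth $\mathrm{bw}(G)$ is the least value of $\max_e|e|_r$.

Let $\psi(z)=\min(z,z^2)$. We define the *layout scale* $m(G)$ as the least positive integer $m$ for which some numbering $f$ of width at most $m$ satisfies
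$$\sum_e\psi\big(|e|_f/m\big)\le w .\tag{5}$$
Fix such a numbering $f$ for $m=m(G)$, and set
$$\gamma=1/d!\,,\qquad\kappa=2000\,d^{\,d+1}(d!)^2,\qquad K=\kappa m,\qquad L=\kappa K .$$
In Lemmas 7–9 we assume that $n\ge4L$.

Our profile is the increasing vector $v$ defined by
$$v_k=\exp\Big(\frac{k-(n+1)/2}{L}\Big)\ \text{ for }k\le\frac{n+1}2,\qquad v_k+v_{n+1-k}=2 .$$
It satisfies $\mathrm N(v)\ge1$. Since $2-\exp(-z)\le\exp z$, the exponential expression is an upper bound on $v_k$ for all $k$.

We write $v^r$ for the vector with entries $v_{r(i)}$, and $\Sigma_k(x)$ for the sum of the $k$ smallest entries of $x$.

**Lemma 7.** *Let $r$ be a random numbering with the same law as $n+1-r$, and let $\eta\ge0$. If $\mathbb E\,\Sigma_k(Av^r)\le\Sigma_k(v)+\eta$ for all $k\le n/2$, then $1-\varrho^*(G)\le2n\eta$.*

*Proof.* Let $y$ be the expectation of the nondecreasing rearrangement of $Av^r$. Then $y=P_0v$ for some $P_0\in\mathcal C(G)$, and $\Sigma_k(y)=\mathbb E\,\Sigma_k(Av^r)$. The symmetry of $r$ gives $y_k+y_{n+1-k}=2$. Hence $y$ and $v$ have the same sum, and the inequality $\Sigma_k(y)\le\Sigma_k(v)+\eta$ extends to all $k$.

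Obtain $y'$ from $y$ by subtracting $\eta$ from the first entry and adding $\eta$ to the last. Then $\Sigma_k(y')\le\Sigma_k(v)$ for all $k$, with equality for $k=n$. By the theorems of Hardy–Littlewood–Pólya and Birkhoff [8, Chapter 2], these relations imply $v=Wy'$ for some convex combination $W$ of permutation matrices. The matrix $P=WP_0$ lies in $\mathcal C(G)$, and
$$\mathrm N(v-Pv)=\mathrm N\big(W(y'-y)\big)\le2\eta.$$
Lemma 2 completes the proof. ∎

Let $c_j=\sum_{i\in\mathcal N_j}1/d_i$ be the $j$-th column sum of $A$, so that $\sum_j(c_j-1)=0$. The two competing effects are measured by
$$X_k(r)=\sum_{e\in E_k(r)}\min\big(1,|e|_r/L\big),\qquad Y_k(r)=\sum_j(c_j-1)\min\big(v_{r(j)},v_k\big).$$

**Lemma 8.** *If $r$ has width at most $L$ and $k\le n/2$, then*
$$\Sigma_k(Av^r)-\Sigma_k(v)\le5v_kX_k(r)+Y_k(r).$$

*Proof.* Let $x=v^r$ and $S=\{i:r(i)\le k\}$. Define the entrywise truncations $y=\min(x,v_k)$ and $\tilde x=\min(x,v_{k+L})$.

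Call $i$ *good* if all nodes of $\mathcal N_i$ have rank at most $k+L$. A good node satisfies $(Ax)_i=(A\tilde x)_i\le3v_k$. Since $|E_{k+L}(r)|\le L$, there are at least $k$ good nodes. Each node of $S$ that is not good is the lower endpoint of an edge of $E_k(r)$ longer than $L$, so there are at most $X_k(r)$ such nodes. Replacing them with good nodes outside $S$ gives
$$\Sigma_k(Ax)\le\sum_{i\in S}(A\tilde x)_i+3v_kX_k(r).\tag{6}$$

Next, $Y_k(r)=\sum_i(Ay-y)_i$ and $\Sigma_k(v)=\sum_{i\in S}y_i$. Therefore
$$\begin{aligned}\sum_{i\in S}(A\tilde x)_i-\Sigma_k(v)-Y_k(r)&=\sum_{i\in S}\big(A(\tilde x-y)\big)_i+\sum_{j\notin S}(y-Ay)_j\\&=\sum_{\substack{\{i,j\}\in E_k(r)\\ i\in S}}\Big(\frac{\tilde x_j-v_k}{d_i}+\frac{v_k-x_i}{d_j}\Big).\end{aligned}$$
The term of an edge $e=\{i,j\}$ is at most $(\tilde x_j-x_i)/2$. The exponential bound on $v$ gives
$$\tilde x_j-x_i\le3v_k\min(1,|e|_r/L).$$
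The last sum is thus at most $\frac32v_kX_k(r)$, and we conclude with (6). ∎

### 4.2 A random placement

Call a node $j$ *light* if $c_j<1$, and *heavy* otherwise. Each $c_j$ is a multiple of $\gamma$ and is at most $d/2$. In particular, a light node has $c_j\le1-\gamma$. We also have
$$c_j-1=\sum_{i\in\mathcal N_j}\Big(\frac1{d_i}-\frac1{d_j}\Big).\tag{7}$$
By (7), a heavy irregular node has a neighbor of smaller degree, and that neighbor is again irregular. Iterating, every irregular node is within distance $d$ of a light node. The number $q$ of light nodes therefore satisfies
$$w\le d^{\,d}q .\tag{8}$$

We construct a random numbering in two stages.

*Rotation and folding.* Let $\phi:\mathbb Z/n\mathbb Z\to[n]$ take the successive values $1,3,5,\dots,6,4,2$. Choose $U$ uniformly in $\mathbb Z/n\mathbb Z$ and set $r_0(i)=\phi(f(i)+U)$. With probability $1/2$, replace $r_0$ by $n+1-r_0$.

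Each $r_0(i)$ is uniform on $[n]$, and $|e|_{r_0}\le2|e|_f$ for every edge. Each set $\{i:r_0(i)\le k\}$ is an interval of $f$ or the complement of one. Hence $r_0$ has width at most $2m$.

*Exchanges.* Independently, choose $\delta$ uniformly in $\{K+1,\dots,2K\}$. For every $l\ge1$ with $l+\delta\le n/2$, exchange the nodes of $r_0$-ranks $l$ and $l+\delta$ if the first is light and the second is heavy. Apply the same rule to the ranks $n+1-l$ and $n+1-l-\delta$. The exchanged pairs are disjoint, because within each half the rank and type of a node determine its only possible partner.

Let $r$ be the resulting numbering. It has the same law as $n+1-r$. Since $|r(i)-r_0(i)|\in\{0,\delta\}$,
$$\mathbb P\big(r(i)=l\big)\le3/n\qquad\text{for all }i\text{ and }l.\tag{9}$$
The sets $\{r\le k\}$ and $\{r_0\le k\}$ differ in at most $4K$ nodes. Thus $r$ has width at most $2m+4Kd\le L$.

**Lemma 9.** *For every $k\le n/2$ we have $\mathbb E\,Y_k(r)\le0$. If moreover $k\ge L$, then*
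$$5v_k\,\mathbb E\,X_k(r)+\mathbb E\,Y_k(r)\le0 .$$

*Proof.* We first show that any $K$ consecutive ranks of $r_0$ contain at least $\gamma K/d$ heavy nodes. Sum (7) over the nodes with these ranks. Internal edges cancel and at most $4m$ edges leave, so the sum is at least $-2m\ge-\gamma K/2$. If $a$ of the nodes are heavy, the sum is at most $-\gamma K+ad/2$. Hence $a\ge\gamma K/d$.

*The term $Y_k$.* Each $r_0(j)$ is uniform and $\sum_j(c_j-1)=0$, so $\mathbb E\,Y_k(r_0)=0$. Exchanges in the upper half leave $Y_k$ unchanged. In the lower half, exchanging a light node $i$ of rank $l$ with a heavy node $j$ changes it by
$$(c_i-c_j)\big(\min(v_{l+\delta},v_k)-\min(v_l,v_k)\big)\le0 .$$
This proves the first assertion.

Now let $k\ge L$. There are at least $L/2$ ranks $l$ with $k-L<l\le k-2K$. For each of them, the change above is at most
$$-\gamma\,v_l\,K/L\le-\gamma\,v_k\,K/(3L).$$
The node of rank $l$ is light with probability $q/n$. Given $r_0$, the node of rank $l+\delta$ is heavy with probability at least $\gamma/d$. It follows that
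$$\mathbb E\,Y_k(r)\le-\frac{\gamma^2}{6d}\cdot\frac{Kq}n\,v_k .\tag{10}$$

*The term $X_k$.* Call an edge *stretched* if $|e|_r>6|e|_f$. If $e\in E_k(r)$ is not stretched, each of its endpoints has $r$-rank in $(k-6|e|_f,\ k+6|e|_f]$. By (9), this has probability at most $36|e|_f/n$. The edge then contributes at most $\min(1,|e|_f/m)$, as $L\ge6m$. By (5), the edges that are not stretched contribute at most $36mw/n$ to $\mathbb E\,X_k(r)$.

A stretched edge has an exchanged endpoint. Since $|e|_r\le2|e|_f+4K$, it also satisfies $|e|_f<K$ and $|e|_r<6K$. If it belongs to $E_k(r)$, the light node of that exchange has $r_0$-rank in $(k-8K,\ k+8K]$. The expected number of light nodes in this range is at most $16Kq/n$. Each exchange touches at most $2d$ edges, and each stretched edge contributes at most $6K/L$.

Adding the two contributions and using (8), we obtain
$$5\,\mathbb E\,X_k(r)\le\frac{180\,mw}n+\frac{960\,dK^2q}{nL}\le\frac{180\,d^{\,d}+960\,d}{\kappa}\cdot\frac{Kq}n\le\frac{\gamma^2}{6d}\cdot\frac{Kq}n .$$
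Comparison with (10) completes the proof. ∎

### 4.3 The layout bound

**Theorem 10.** *If $G$ is non-regular with degrees at most $d$, then*
$$T(G)\ge\frac1{8n^2}\exp\Big(\frac n{2\kappa^2\,m(G)}\Big),\qquad\text{where }\kappa=2000\,d^{\,d+1}(d!)^2 .$$

*Proof.* The exponent equals $n/(2L)$. If $n<4L$, the right-hand side is less than 1 and there is nothing to prove. Otherwise, take the random numbering $r$ above. For $L\le k\le n/2$, Lemmas 8 and 9 give $\mathbb E\,\Sigma_k(Av^r)\le\Sigma_k(v)$. For $k<L$, the same lemmas and the bound $X_k(r)\le L$ give
$$\mathbb E\,\Sigma_k(Av^r)-\Sigma_k(v)\le5Lv_L\le4n\exp\big(-n/(2L)\big).$$
Apply Lemma 7 with $\eta$ equal to this last quantity. ∎

**Corollary 11.** *For every $d$ there is $c>0$ such that every non-regular graph $G$ with degrees at most $d$ satisfies*
$$\log T(G)\ge c\,\max\Big(\frac{\sqrt{nw}}{\mathrm{bw}(G)},\ \frac w{\mathrm{cw}(G)}\Big)-\log(8n^2).$$

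*Proof.* A numbering $f$ with all lengths at most $b=\mathrm{bw}(G)$ has width at most $db$ and satisfies $\sum_e|e|_f^2\le ndb^2$. Hence $m(G)\le\lceil db\sqrt{n/w}\,\rceil$.

A numbering $f$ of width $\mathrm{cw}(G)$ satisfies $\sum_e|e|_f=\sum_k|E_k(f)|\le n\,\mathrm{cw}(G)$. Hence $m(G)\le\lceil n\,\mathrm{cw}(G)/w\rceil$. ∎

## 5 Bounds for specific supports

We now evaluate these bounds on several families. All asymptotics are for $n\to\infty$, and Table 1 collects the results.

**Chain and graphs of bounded bandwidth.** Corollaries 6 and 11 match on this whole class.

**Corollary 12.** *For non-regular supports of bounded degree and bounded bandwidth,*
$$T(G)=\exp\Theta\big(\sqrt{nw}\big).$$
*In particular, the chain satisfies $T(G)=\exp\Theta(\sqrt n)$.*

Within this class there is therefore a gap: either the support is regular and $T(G)\le4n^2$ by [4], or $T(G)\ge\exp\Omega(\sqrt n)$.

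It also follows that, for fixed $d\ge4$, the exponent in Corollary 6 has the right order for every $w$ between 2 and $n$. To see this, let $a=\lfloor(w-2)/3\rfloor$, and attach one leaf to each of $a$ inner nodes of a chain with $n-a$ nodes. This graph has degrees at most 4 and bandwidth at most 2. Its number of irregular nodes lies between $a+2\ge w/3$ and $3a+2\le w$.

**Grid.** Let $G$ be the grid $[p]^D$, with $D$ fixed, $p\ge3$ and $n=p^D$.

**Proposition 13.** *The grid satisfies $T(G)=\exp\Theta(\sqrt p)$.*

*Proof.* The irregular nodes are those on the $2D$ faces, so $p^{D-1}\le w\le2Dp^{D-1}$. The lexicographic numbering shows that $\mathrm{bw}(G)\le p^{D-1}$. Corollary 11 gives the lower bound.

By the edge-isoperimetric inequality of Bollobás and Leader [3], at least $|S|^{1-1/D}$ edges leave any set $S$ with $0<|S|\le n/2$. Applying it to $S$ or to its complement yields
$$|\partial S|\ge\frac{|S|^{1-1/D}}{6D}\qquad\text{for }0<|S|\le n_0 .\tag{11}$$
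Thus $\ell_s\le6Dn_s^{1/D}$, and these sets satisfy $|S|/p\le6D|\partial S|$.

If a node of $S$ lies on a face, the line through it perpendicular to that face is either contained in $S$ or meets $\partial S$. Hence
$$|S\cap B|\le2D\big(|S|/p+|\partial S|\big).$$
We also have $w|S|/n\le2D|S|/p$, and so $\omega=O(1)$. For a large enough constant $C$, the sequence $h_s=Cn_s^{1/(2D)}$ is admissible. Its sum is $O(\sqrt p)$, and Theorem 5 gives the upper bound. ∎

**Torus with a missing edge.** The chain is the one-dimensional torus with one edge removed. In higher dimensions, the same defect causes at most a polynomial slowdown.

**Proposition 14.** *Fix $D\ge2$. If $G$ is the torus $(\mathbb Z/p\mathbb Z)^D$, $p\ge3$, with one edge removed, then $T(G)=n^{O(1)}$.*

*Proof.* The graph contains a spanning grid, so (11) gives $\ell_s\le6D\sqrt{n_s}$. Since $w=2$, we have $w\ell_s^2/n_s\le72D^2$. The constant sequence $h_s=9D$ is therefore admissible, and Theorem 5 applies with $H=O(\log n)$. ∎

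**Binary tree.** Let $G$ be the complete binary tree of depth $p$, with $n=2^{p+1}-1$ nodes.

**Proposition 15.** *The complete binary tree satisfies $T(G)=\exp\Theta(n/\log n)$.*

*Proof.* All leaves are irregular, so $w\ge n/2$. A depth-first numbering has width $O(p)$. Corollary 11 gives the lower bound.

For the upper bound, assume $p\ge10$, and consider a set $S$ with at most $a=\lfloor p/10\rfloor$ outgoing edges. Its indicator is a constant, 0 or 1, plus a signed sum of the indicators of the subtrees below these edges. Hence $|S|$ equals $0$ or $n$, plus at most $a$ terms of the form $\pm(2^i-1)$ with $1\le i\le p$. The number of possible values of $|S|$ is at most
$$2\binom{2p+a}a\le2\cdot63^{p/10}\le2n^{3/5}.$$
A set of any other size has more than $p/10$ outgoing edges, and so more than $p/30$ outside neighbors.

Now follow the set of agents influenced by a given agent from a given time on. Until it equals $[n]$, this set grows at every step. It grows by more than $p/30$ at all but at most $2n^{3/5}$ of these steps. Therefore any product of $t_*=\lceil2n^{3/5}+30n/p\rceil$ consecutive update matrices has all its entries positive, and hence at least $4^{-t_*}$. Such a product multiplies $\mathrm N$ by at most $1-4^{-t_*}$, which gives $T(G)\le t_*4^{t_*}$. ∎

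| Support | Irregular nodes | $T(G)$ |
|---|---|---|
| ring, torus | $0$ | at most $4n^2$ [4] |
| torus minus an edge, $D\ge2$ | $2$ | $n^{O(1)}$ |
| chain | $2$ | $\exp\Theta(\sqrt n)$ |
| bounded degree and bandwidth | $w\ge1$ | $\exp\Theta(\sqrt{nw})$ |
| grid of dimension $D$ | $\Theta(n^{1-1/D})$ | $\exp\Theta(n^{1/(2D)})$ |
| complete binary tree | $\Theta(n)$ | $\exp\Theta(n/\log n)$ |

*Table 1. Worst-case relaxation time of EqualNeighbor with moving agents, for fixed $D$. With motionless agents, or with Metropolis weights, every entry is $O(n^2)$ [4].*
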